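# Identifying Causal Graphs from Mechanism Shifts under Arbitrary Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent shifts of causal mechanisms can reveal a causal graph even when some variables are hidden. The existing guarantee, due to Mameche, Vreeken and Kaltenpoth, asks for sparse shifts and few confounders per variable. We remove both restrictions by applying their total correlation score to iterated conditionals, which we call kernels. For every confounding structure, the minimizers recover the graph up to an explicit set of edges, and we prove that no method can exclude these edges in general. Suppose there are $m$ observed variables, each mechanism shifts with probability $p\le 1/2$, and confounding ties each variable to at most $k$ mechanisms. Then $\Theta(p^{-1}(1-p)^{-k/2}\log m)$ contexts are necessary and sufficient. The same partitions identify jointly confounded sets without a minimality assumption.

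## 1 INTRODUCTION

When we measure a system under several conditions, some of its causal mechanisms change while others persist. This pattern carries causal information that a single distribution lacks. Hidden common causes make it harder to read, because one change can then affect many observed conditionals.

Mameche et al. (2024) turn this effect into a method. For a candidate graph, they group the $n$ contexts according to the conditional of each variable given its parents. Their consistency result (Theorem 3.2) states that the true graph uniquely minimizes the total correlation of these partitions, with error probability exponentially small in $n$. It assumes a shift probability $p<1/2$, and that for each variable the number $r$ of latent parents plus variables confounded with it satisfies

$$r\le \frac{\log(1/2)}{\log(1-p)}. \tag{1}$$

At $p=0.3$, this excludes even one confounded pair. We ask what can be learned without such a bound, and from how many contexts.

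The front-door graph in Fig. 1 shows the difficulty. The conditional of $X_3$ given its true parent reacts to all four mechanisms. Adding the false parent $X_1$ makes it more stable, so the score prefers a wrong graph. The kernel in the last row is more stable still, and it no longer reacts to the mechanism of $X_1$. If the edge $X_1\to X_3$ existed, no kernel for $X_3$ would have this property.

| Reacts to a shift of | $X_1$ | $X_2$ | $X_3$ | $Z$ |
|---|---|---|---|---|
| $P(x_3\mid x_2)$ | yes | yes | yes | yes |
| $P(x_3\mid x_1,x_2)$ | yes | no | yes | yes |
| $\sum_{x_1}P(x_1)P(x_3\mid x_1,x_2)$ | no | no | yes | yes |

Figure 1: *Kernels remove shifts that conditionals cannot.* The graph is $X_1\to X_2\to X_3$, with a latent parent $Z$ of $X_1$ and $X_3$.

**Contributions** We determine, in every graph, exactly which shifts all kernels of a variable must react to. This gives a consistency theorem that needs neither (1), nor sparsity, nor a known Markov equivalence class. We prove that the recovered graph and the required number of contexts are both optimal among all methods. In particular, the constant bound (1) gives way to a sharp threshold at $2\log(1/n)/\log(1-p)$, stated for a graph parameter that we call the width. We also recover jointly confounded sets without assuming confounder minimality.

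## 2 PROBLEM AND ASSUMPTIONS

We first describe the model and the statistics we compute from it.

### 2.1 Problem Setting

Let $\mathcal G^*$ be a finite DAG over $V=X\cup Z$. We identify the observed variables $X_1,\dots,X_m$, $m\ge2$, with their indices in $[m]$. Each latent $z\in Z$ has no parents and at least one child. For $A\subseteq[m]$, let $\mathrm{pa}(A)$ be the set of observed parents of members of $A$, which may intersect $A$. Let $A^+$ be $A$ together with all its latent parents. A subscript $x$ denotes the subgraph induced on $X$.

Each $v\in V$ takes values in a space with a reference probability measure $\mu_v$, under which some set $E_v$ has measure in $(0,1)$. Variables can thus be discrete, continuous or mixed. A *mechanism* $f_v$ is a positive conditional $\mu_v$-density of $v$ given its parents. For each $v$ we fix a class of admissible mechanisms that includes all those bounded away from $0$ and $\infty$. Functions are compared almost everywhere.

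**Problem Statement.** Given the observed densities $P^c$ in contexts $c=1,\dots,n$, determine the causal edges and the sets of variables with a common latent parent.

As in the theory of Mameche et al. (2024), the distributions are known exactly and the resource is the number of contexts.

### 2.2 Independent Mechanism Shifts

An unobserved label $\ell_v(c)\in\mathbb R$ records which mechanism $v$ uses in context $c$.

**Assumption 1 (Markov Property)** *Each label $l$ of $v$ has an admissible mechanism $f_{v,l}$, and*
$$P^c=\int\prod_{v\in V}f_{v,\ell_v(c)}\,d\mu_Z .$$

**Assumption 2 (Independent Shifts)** *The labels are independent over $v$ and $c$, and identically distributed over $c$. The shift probability $p_v=\mathcal P(\ell_v(1)\ne\ell_v(2))$ is less than one for all $v$, and positive for observed $v$.*

For $W\subseteq V$, let $\Pi^*_W$ be the partition of the contexts by their labels on $W$.

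### 2.3 Kernels and Their Partitions

Let $M_S$ denote integration over $x_S$ against $\mu_S$. Let $q(x)>0$ satisfy $M_Aq=1$. A *step* consists of a linear order on $A$ and a nonempty $B\subsetneq A$. It factorizes $q$ along the order and keeps the factors in $B$,

$$q'=\prod_{u\in B}\frac{M_{A_{>u}}\,q}{M_{A_{\ge u}}\,q}. \tag{2}$$

Integrating in reverse order gives $M_Bq'=1$, so we can continue with $B$ in place of $A$.

A *kernel* $K$ for $X_i$ is a sequence of steps leading from $[m]$ to $\{i\}$. We write $K(P)$ for its result when started at $q=P$. There are finitely many kernels, and their definition involves no graph. The conditional $P(x_i\mid x_S)$ is a one-step kernel, with $S$ ordered first and $i$ next. The last row of Fig. 1 takes two steps.

Let $R(K)$ be the set of $v\in V$ such that changing only $f_v$ can change $K(P)$, over all admissible mechanisms. Let $D(K)$ be the set of $j\neq i$ such that $K(P)$ depends on $x_j$ for some admissible mechanisms. We exclude accidental cancellations.

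**Assumption 3 (Kernel Faithfulness)** *Almost surely, for all kernels $K$ and contexts $c,c'$, the function $K(P^c)$ depends on every $x_j$ with $j\in D(K)$, and $K(P^c)\ne K(P^{c'})$ whenever the labels of $c$ and $c'$ differ on $R(K)$.*

This extends the usual faithfulness conditions from conditionals to kernels. Like them, it holds generically.

**Proposition 2.1 (Genericity)** Let the label sets be finite. For finite state spaces, Assumption 3 holds for Lebesgue-almost all mechanisms. For arbitrary state spaces and the class of mechanisms with bounded logarithm, it holds on an open dense set.

Let $\Pi(K)$ be the partition of the contexts by the value of $K(P^c)$. Changing mechanisms one at a time shows that $K(P)$ is a function of those in $R(K)$. Assumption 3 therefore gives

$$\Pi(K)=\Pi^*_{R(K)}. \tag{3}$$

## 3 IDENTIFYING THE GRAPH FROM MECHANISM SHIFTS

We show why conditionals do not suffice, characterize the most stable kernels, and then give matching upper and lower bounds. All proofs are in Appendix A.

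### 3.1 Conditionals React to Too Many Shifts

Let $H(\Pi)$ be the entropy of the relative block sizes of $\Pi$. The score of Mameche et al. (2024) is the total correlation

$$T(\Pi_1,\dots,\Pi_m)=\sum_iH(\Pi_i)-H(\Pi_1,\dots,\Pi_m),$$

where the last term is the entropy of the common refinement. They take $\Pi_i$ to be the partition by $P^c(x_i\mid x_{\mathrm{pa}(i)})$ in a candidate DAG.

**Proposition 3.1 (Failure of Conditionals)** Consider Fig. 1 with binary variables, under Assumptions 1–3. With probability tending to one, adding $X_1\to X_3$ to the true DAG strictly lowers this score.

Here $r\le2$, so (1) holds for $p\le1/4$. The earlier consistency theorem thus needs a correction even within its own range. We keep the score and minimize it over kernels.

### 3.2 Unavoidable Shifts

Join two observed variables if they share a latent parent. The connected components of a set $A\subseteq[m]$ under this relation are its *districts*. A *sink* of $A$ is a member with no child in $A$.

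The *closure* $\langle i\rangle$ is the largest connected set whose only sink is $i$. It exists because such sets are closed under unions. Taking a union also shows that

$$j\in\langle i\rangle\ \Longrightarrow\ \langle j\rangle\subseteq\langle i\rangle. \tag{4}$$

**Lemma 3.1 (Unavoidable Shifts)** For every graph and every $i$, the following hold.

(a) Some kernel for $X_i$ has $R(K)=\langle i\rangle^+$.

(b) Every kernel for $X_i$ has $R(K)\supseteq\langle i\rangle^+$.

(c) If a kernel for $X_i$ has $R(K)\cap[m]=\langle i\rangle$, then $\mathrm{pa}(\langle i\rangle)\setminus\langle i\rangle\subseteq D(K)\subseteq\mathrm{pa}(\langle i\rangle)$.

Part (a) rests on the identification formulas of Tian and Pearl (2002). Parts (b) and (c) also cover kernels built from wrong orders and wrong subsets, which have no causal meaning. This is what allows us to search without knowing the graph.

The *width* of $\mathcal G^*$ is $\max_i|\langle i\rangle^+|$. The *completion* $\overline{\mathcal G}\supseteq\mathcal G^*$ is the DAG in which $i$ receives all observed and latent parents of the members of $\langle i\rangle$. It has the same ancestor relations as $\mathcal G^*$. Its observed part is the directed part of the maximal arid projection of Shpitser et al. (2018).

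A graph is *arid* if $\langle i\rangle=\{i\}$ for all $i$, as in Fig. 1. In that case $\overline{\mathcal G}=\mathcal G^*$, and the width is one plus the largest number of latent parents of a variable. The number of variables that each confounder affects does not enter.

### 3.3 Consistency under Arbitrary Confounding

For $j\in[m]\setminus\langle i\rangle$, a *witness* for $(i,j)$ is a pair of contexts whose labels agree on $\langle i\rangle^+$ and differ at $j$. Any pair can serve, so finding one is a birthday problem.

**Lemma 3.2 (Witnesses)** Let $(U_c,W_c)$, $c\le n$, be i.i.d., with $U_c$ independent of $W_c$. Let $\mathcal P(U_1=U_2)=\kappa>0$ and $\mathcal P(W_1=W_2)=s^2$ with $0\le s<1$. The probability that no two contexts agree in $U$ and differ in $W$ is at most $2(1+y)e^{-y}$, where $y=(1-s)\sqrt\kappa\,n$.

Given one kernel $K_i$ for each $X_i$, write $\Pi_i=\Pi(K_i)$. Define $\widehat{\mathcal G}$ by drawing $j\to i$, for $j\ne i$, if and only if

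$$K_i(P^1)\text{ depends on }x_j\quad\text{or}\quad\Pi_i\text{ refines }\Pi_j. \tag{5}$$

Refinement includes equality. Our main result is the following.

**Theorem 3.1 (Consistency)** Let $\mathcal G^*$ be arbitrary, let Assumptions 1–3 hold, and put

$$\rho=\min_{i,\ j\in[m]\setminus\langle i\rangle}\Big(1-\sqrt{1-p_j}\Big)\prod_{v\in\langle i\rangle^+}\sqrt{1-p_v}\;>0 .$$

With probability at least $1-2m^2(1+\rho n)e^{-\rho n}$, every choice of kernels that minimizes $T(\Pi_1,\dots,\Pi_m)$ satisfies

$$\widehat{\mathcal G}=\overline{\mathcal G}_x\qquad\text{and}\qquad\langle i\rangle=\{j:\Pi_i\text{ refines }\Pi_j\}\quad\text{for all }i .$$

In particular, $\widehat{\mathcal G}=\mathcal G^*_x$ for every arid graph.

The estimator needs neither the $p_v$ nor any information about the confounders. On the same event it also certifies its output: if $\Pi_i$ refines no other $\Pi_j$, the reported parents of $X_i$ are exactly its true observed parents.

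### 3.4 Jointly Confounded Sets

Mameche et al. (2024, Theorem 3.1) decide joint confounding from triples, given the causal directions and a bound on the number of latent edges into each set. We need neither condition.

Take any minimizer of $T$ and form $\lfloor n/2\rfloor$ disjoint pairs of contexts. Let $\hat a(B)$ be the fraction of pairs that share a block of $\Pi_i$ for every $i\in B$, and set

$$\widehat J(S)=\sum_{B\subseteq S}(-1)^{|B|}\log\hat a(B).$$

**Theorem 3.2 (Joint Confounding)** Let Assumptions 1–3 hold, with width at most $k$ and all $p_v\ge p>0$. Put $\kappa=\min_i\prod_{v\in\langle i\rangle^+}(1-p_v)$. With probability at least

$$1-2(m+1)^{k+1}\exp\big(-\lfloor n/2\rfloor\,\kappa^{k+1}p^2\,4^{-k-4}\big),$$

the following holds for all $S\subseteq[m]$ with $|S|\ge2$. The set $S$ has a common latent parent in $\overline{\mathcal G}$ if and only if $\widehat J(S')>p/2$ for all nonempty $S'\subseteq S$ with $|S'|\le k+1$.

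### 3.5 Optimality

The completion can exceed the true graph. If $X_1\to X_2\to X_3$ and $Z$ confounds $X_2$ and $X_3$, it contains the extra edge $X_1\to X_3$. This limitation applies to every method.

**Theorem 3.3 (Limit of Identifiability)** Let $\mathcal G^*\subseteq\mathcal G'\subseteq\overline{\mathcal G}$, and fix finite label sets. There are finite state spaces with the following property. Whichever Lebesgue-null sets of mechanisms are excluded for the two graphs, there remain a $\mathcal G^*$-model and a $\mathcal G'$-model with the same observed distribution for every label vector.

Both models can therefore be faithful, with every edge active, and produce data with the same law for every $n$. So when the latent state spaces are unrestricted, an absent observed edge can be ruled out for almost all mechanisms exactly when it is absent from $\overline{\mathcal G}$.

We next show that the number of contexts is optimal, even when the true graph is identifiable. Let $\mathfrak M(m,k,p)$ be the class of models satisfying Assumptions 1–3 with $m$ observed variables, width at most $k$, all $p_v=p$, and $\overline{\mathcal G}=\mathcal G^*$.

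**Theorem 3.4 (Lower Bound)** Let $k\ge3$, $0<p<1$ and $\rho'=(1-\sqrt{1-p})(1-p)^{(k-1)/2}$. Every estimator $\widetilde{\mathcal G}$, even one that is given all $P^c$ and all labels, satisfies

$$\sup_{\mathfrak M(m,k,p)}\mathcal P\big(\widetilde{\mathcal G}\ne\mathcal G^*_x\big)\ \ge\ 1-\Big(1-\tfrac12(1-\rho')^n\Big)^{\lfloor m/2\rfloor}.$$

**Corollary 3.1 (Number of Contexts)** Let $k\ge3$ and $0<\delta\le1/12$. The least number $n^*$ of contexts that allows error probability at most $\delta$ throughout $\mathfrak M(m,k,p)$ satisfies

$$\frac{\log(m/(12\delta))}{2p\,(1-p)^{(k-1)/2}}\ \le\ n^*\ \le\ \left\lceil\frac{4\log(4m^2/\delta)}{p\,(1-p)^{k/2}}\right\rceil .$$

For $p\le1/2$, the two sides agree up to an absolute constant. Moreover, fix $m$ and $p\in(0,1)$, and let $n\to\infty$ with

$$k\sim\gamma\,\frac{\log(1/n)}{\log(1-p)} .$$

If $\gamma<2$, the worst-case error of $\widehat{\mathcal G}$ tends to zero. If $\gamma>2$, that of every estimator is at least $1/2-o(1)$.

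## 4 DISCOVERING THE GRAPH FROM KERNELS

The proof of Theorem 3.1 shows that the joint entropy in $T$ is the same for all choices of kernels. We can therefore treat each variable separately, with no acyclicity constraint.

**Algorithm 1**

*Input:* densities $P^1,\dots,P^n$. Line 5 also uses the bounds $k$ and $p$.
*Output:* a graph and its jointly confounded sets.

1. **foreach** variable $X_i$ **do**
2. &emsp;compute $\Pi(K)$ for every kernel $K$ for $X_i$
3. &emsp;choose $K_i$ to minimize $H(\Pi(K))$
4. Draw the edges of $\widehat{\mathcal G}$ by (5).
5. Report the sets that pass the test of Theorem 3.2.

The search is exhaustive, over at most $\prod_{a\le m}2^aa!$ kernels per variable. For finite state spaces, kernels are smooth functions of the positive distribution $P^c$. With $N$ samples per context, their plug-in estimates have error $O_P(N^{-1/2})$. Deciding equalities with tolerance $N^{-1/3}$ thus reproduces the exact decisions with probability tending to one as $N\to\infty$.

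## 5 RELATED WORK

The partition model and the total correlation score are due to Mameche et al. (2024). They build on Perry et al. (2022), who introduced the argument from pairs of contexts and obtained exponential rates without confounding inside contexts. Reddy and Balasubramanian (2024) propose further measures of confounding, and keep the sparsity and minimality assumptions. Nanavati et al. (2026) separate confounding from selection relative to a given graph, with a generic characterization for a single latent variable.

Constraint-based methods for unknown intervention targets allow general confounding (Mooij et al., 2020; Jaber et al., 2020). They identify an equivalence class of ancestral graphs augmented with context indicators. Adding $X_1\to X_3$ to Fig. 1 changes neither the ancestor relations nor the pairs joined by inducing paths, whatever the targets. These methods therefore cannot decide this edge, whereas Theorem 3.1 does.

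Kernels come from the theory of identification and nested Markov models (Tian and Pearl, 2002; Richardson et al., 2023). Closures and arid graphs are from Shpitser et al. (2018). Subbaswamy et al. (2019) use identified kernels for stable prediction with a known graph, and Bhattacharya and Nabi (2022) test the front-door model with an auxiliary variable.

Our proofs borrow several ideas.

- The genericity argument follows Meek (1995).
- The test models for Lemma 3.1 are inspired by the parity models for C-trees of Shpitser and Pearl (2006).
- Lemma 3.2 is a variant of the non-uniform birthday bounds studied by Wiener (2005).
- Theorem 3.2 uses the product moments familiar from noisy-or networks (Halpern and Sontag, 2013).
- Lemma A.1 adapts the parametrization of Evans and Richardson (2019) and the tangent space construction of Evans (2018) to labelled mechanisms. For a single distribution, the phenomenon behind Theorem 3.3 is known from Evans (2018) and Shpitser et al. (2018).

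To our knowledge, recovery of the completion from unknown random shifts and the matching bounds in terms of the width are new.

## 6 DISCUSSION & CONCLUSION

Independent mechanism shifts determine the completion of the causal graph on the observed variables, however many confounders there are. The cost of confounding is a factor $(1-p)^{-k/2}$ in the number of contexts, and no method avoids it in the worst case.

Our results are theoretical, and we report no experiments. They require positive densities and a faithfulness condition that is generic but stronger than its counterpart for conditionals. We do not claim that the rate in Theorem 3.2 is optimal. An efficient search over kernels and finite-sample tests for continuous kernels remain open.

## A Proofs

For $A\subseteq[m]$, define

$$Q_A=\int\prod_{v\in A^+}f_v\,d\mu_Z,\qquad Q_\emptyset=1 .$$

Then $Q_{[m]}=P$. The function $Q_A$ involves only the mechanisms in $A^+$ and the coordinates in $A\cup\mathrm{pa}(A)$. Two identities (Tian and Pearl, 2002) follow directly from the definition:

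$$M_uQ_A=Q_{A\setminus\{u\}}\ \text{ for a sink }u\text{ of }A,\qquad Q_A=\prod_{B\text{ district of }A}Q_B. \tag{6}$$

We write $P_\ell$ for the observed density under the label vector $\ell$.

### A.1 Proposition 2.1 (Genericity)

*Proof.* It suffices that finitely many functions of the mechanisms are nonzero. These are $K(P_\ell)-M_jK(P_\ell)$ for $j\in D(K)$, and $K(P_\ell)-K(P_{\ell'})$ for label vectors that differ at some $v\in R(K)$.

The first kind is not identically zero, by the definition of $D(K)$. For the second kind, give $\ell_w$ and $\ell'_w$ the same mechanism for every $w\ne v$ and use the definition of $R(K)$.

For finite state spaces these functions are rational, so their zero sets are null. In the bounded case, write each mechanism as $e^g/\int e^g\,d\mu_v$ with $g$ bounded. Exponentials, products, integrals, and reciprocals of functions bounded away from zero are analytic in the supremum norm. A nonzero analytic map on a Banach space has a closed, nowhere dense zero set. ∎

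### A.2 Lemma 3.1 (Unavoidable Shifts)

*Proof.* Write $C=\langle i\rangle$.

**A kernel with $R(K)\subseteq C^+$.** Deleting a sink $u$ of $A$ is a step: order $u$ last and take $B=A\setminus\{u\}$. Then (2) telescopes and maps $Q_A$ to $Q_B$.

Passing to a district $B\subsetneq A$ is also a step. Order $A$ topologically. By (6), the factor of $u\in B$ in (2) is

$$Q_{A_{\le u}}/Q_{A_{<u}}=Q_{B\cap A_{\le u}}/Q_{B\cap A_{<u}},$$

and these factors multiply to $Q_B$.

Start from $A=[m]$. While $A\supsetneq C$, maximality of $C$ implies that $A$ is disconnected or has a sink other than $i$. Pass to the district of $i$, or delete that sink. Both moves keep $C\subseteq A$, so we arrive at $Q_C$. If $C\ne\{i\}$, a last step with $i$ ordered first gives $M_{C\setminus\{i\}}Q_C$. Hence $R(K)\subseteq C^+$, and (a) will follow from (b).

**Linearizing an arbitrary kernel.** Let $K$ be any kernel for $X_i$. We first note that $K(P)$ is unchanged if we replace a reference measure $\mu_j$, $j\ne i$, by a probability measure $\nu_j=w\mu_j$ with $w>0$. Indeed, this divides the initial density by $w(x_j)$. While $j\in A$, it divides the factor of $j$ in (2) by $w(x_j)$ and leaves the other factors unchanged. Once $j$ has left $A$, that factor is gone and $x_j$ is never integrated again.

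Now let $\nu$ be a product reference measure and let $q=1+g$ with $g$ small. Use the Hoeffding decomposition $g=\sum_Sg^{(S)}$, where $g^{(S)}$ depends only on $x_S$ and has $\nu$-mean zero in each of these coordinates. The linear part of (2) is

$$g\mapsto\sum_{u\in B}\big(M_{A_{>u}}-M_{A_{\ge u}}\big)g .$$

It keeps $g^{(S)}$ if $S\cap A$ is nonempty and its last element lies in $B$. Otherwise it maps $g^{(S)}$ to zero. Every step maps $1$ to $1$, so by the chain rule the linear part of $K$ is

$$Lg=\sum_{S\in\mathcal S}g^{(S)}, \tag{7}$$

where the family $\mathcal S$ depends on $K$ but not on $\nu$. Since $i\in B$ at every step, $\{i\}\in\mathcal S$.

**Part (b).** Let $h_u(x_u)$ be constant on $E_u$ and on its complement, with mean zero and variance one under $\mu_u$. For each $w\in C\setminus\{i\}$ choose a child $\pi(w)\in C$. For $u\in C$, set

$$f_u=1+\varepsilon_u\,h_u\prod_{w:\,\pi(w)=u}h_w\prod_{z\in Z:\,z\to u}\mathbf 1\{z\in E_z\}.$$

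Set $f_u=1$ for the other observed variables. Give each latent $z$ the density that is constant on $E_z$ and on its complement, and puts mass $\tau_z$ on $E_z$. These mechanisms are admissible for small $\varepsilon$ and $0<\tau_z<1$. Expanding the product gives $P=1+g$ with

$$g=\sum_{\emptyset\ne B\subseteq C}\omega_B\,g_B,\qquad\omega_B=\prod_{u\in B}\varepsilon_u\prod_{z\in B^+\cap Z}\tau_z,\qquad g_B=\prod_{u\in B}\Big(h_u\prod_{\pi(w)=u}h_w\Big).$$

All these functions are constant on the cells of one finite product partition. So $K(P)$ is a rational function of $(\varepsilon,\tau)$, analytic at the origin.

Consider its Taylor coefficient at the monomial $\omega_C$. A term of degree $d\ge2$ in $g$ could contribute only if $\omega_C=\omega_{B_1}\cdots\omega_{B_d}$. As $\omega_C$ is squarefree, the sets $B_t$ would partition $C$ into parts with pairwise disjoint latent parents. This is impossible because $C$ is connected. The coefficient is therefore $Lg_C$, where

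$$g_C=h_i\prod_{u\in C\setminus\{i\}}h_u^2 .$$

The $\{i\}$-component of $g_C$ is $h_i\neq0$, so $Lg_C\ne0$ by (7). Hence $K(P)$ depends on every parameter in $\omega_C$. By analyticity, it does so on the open set of admissible parameters as well. Each parameter belongs to a single mechanism, so $C^+\subseteq R(K)$.

**Part (c), first inclusion.** Let $j\in\mathrm{pa}(C)\setminus C$. Extend $\pi$ by choosing a child $\pi(j)\in C$, and set $f_j=1+\beta h_j$ for small $\beta$. Use the reference measure $\nu_j=f_j\mu_j$ for $x_j$. The density is again $1+g$, with $g$ given by the same formula. The coefficient of $\omega_C$ is again $Lg_C$, now with

$$g_C=h_ih_j\prod_{u\in C\setminus\{i\}}h_u^2 .$$

Since $\int h_j\,d\nu_j=\beta$, the components of $g_C$ at $\{i\}$ and $\{i,j\}$ are $\beta h_i$ and $h_i(h_j-\beta)$. Those at $\emptyset$ and $\{j\}$ vanish. Integrating $Lg_C$ over all coordinates except $x_i,x_j$ thus gives

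$$h_ih_j\ \text{ if }\{i,j\}\in\mathcal S,\qquad\beta h_i\ \text{ otherwise.}$$

In the second case $K(P)$ depends on $\beta$, so $j\in R(K)$, contrary to the hypothesis. So the first case holds, and $j\in D(K)$.

**Part (c), second inclusion.** By the hypothesis, replacing $f_u$ by $1$ for all observed $u\notin C$ leaves $K(P)$ unchanged. It turns $P$ into $Q_C$, which depends only on the coordinates in $C\cup\mathrm{pa}(C)=\{i\}\cup\mathrm{pa}(C)$. No step creates dependence on a new coordinate. ∎

### A.3 Proposition 3.1 (Failure of Conditionals)

*Proof.* Code $X_u\in\{\pm1\}$ and $Z\in\{0,1\}$. Take the mechanisms with $\mathbb EZ=\tau$, $\mathbb E[X_1\mid Z]=\varepsilon_1Z$, $\mathbb E[X_2\mid X_1]=\varepsilon_2X_1$ and $\mathbb E[X_3\mid X_2,Z]=\varepsilon_3Z$. Then

$$\mathbb E[X_3\mid X_2=1]=\frac{\varepsilon_3\tau(1+\varepsilon_1\varepsilon_2)}{1+\tau\varepsilon_1\varepsilon_2},$$

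which depends on all four parameters. So the kernel $P(x_3\mid x_2)$ has $R=V$, and by (3) its partition is $\Pi^*_V$ in every faithful model. In contrast, $P(x_3\mid x_1,x_2)=Q_{\{1,3\}}/Q_{\{1\}}$ does not involve $f_2$.

By Lemma 3.2, with probability tending to one, two contexts differ only in the label of $X_2$. The extra edge then strictly lowers $H(\Pi_3)$ and leaves $\Pi_1,\Pi_2$ unchanged. By Lemma 3.1(b), the common refinement is $\Pi^*_V$ for both DAGs. ∎

### A.4 Lemma 3.2 (Witnesses)

*Proof.* Let $F_n$ be the probability in question, which is nonincreasing in $n$. Let $N$ be Poisson with mean $n$. Since $\mathcal P(N\le n)\ge1/2$, we have $F_n\le2\,\mathbb EF_N$.

Let $a_1,a_2,\dots$ be the masses of the atoms of $U$, so that $\sum_ta_t^2=\kappa$. Among $N$ contexts, the numbers that fall on these atoms are independent Poisson variables with means $na_t$.

If $b_1,b_2,\dots$ are the masses of the atoms of $W$, then $d\ge2$ independent copies of $W$ coincide with probability $\sum_tb_t^d\le s^d$. An atom of $U$ with mean count $x$ therefore contains no witness with probability at most

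$$e^{-x}\Big(1+x+\sum_{d\ge2}\frac{(sx)^d}{d!}\Big)=e^{-x}\big(e^{sx}+(1-s)x\big)\le e^{-\phi((1-s)x)},$$

where $\phi(x)=x-\log(1+x)$.

The ratio $\phi(x)/x^2=\int_0^1t\,(1+tx)^{-1}dt$ is decreasing. The numbers $y_t=(1-s)na_t$ satisfy $\sum_ty_t^2=y^2$, so $y_t\le y$ and $\sum_t\phi(y_t)\ge\phi(y)$. Hence $\mathbb EF_N\le e^{-\phi(y)}=(1+y)e^{-y}$. ∎

### A.5 Theorem 3.1 (Consistency)

*Proof.* By (3) and Lemma 3.1(b), the partition of every kernel for $X_i$ refines $\Pi^*_{\langle i\rangle^+}$. The sets $\langle i\rangle^+$ cover $V$, so the common refinement is $\Pi^*_V$ for every choice of kernels. Minimizing $T$ thus means minimizing each $H(\Pi_i)$. Strict refinement strictly increases entropy. By Lemma 3.1(a), every minimizer therefore has

$$\Pi_i=\Pi^*_{\langle i\rangle^+}\quad\text{for all }i. \tag{8}$$

Apply Lemma 3.2 with $U$ the labels on $\langle i\rangle^+$ and $W$ the label of $j$. Since $(1+y)e^{-y}$ is decreasing, a union bound shows that, with the stated probability, every $(i,j)$ with $j\in[m]\setminus\langle i\rangle$ has a witness. Assume this event.

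Let $j\notin\langle i\rangle$. By (8), the witness lies in one block of $\Pi_i$ and in two blocks of $\Pi_j$. So $\Pi_i$ does not refine $\Pi_j$, and $j\notin R(K_i)$ by (3). If instead $j\in\langle i\rangle$, then $\Pi_i$ refines $\Pi_j$ by (4) and (8). This proves the formula for $\langle i\rangle$. With Lemma 3.1(b), it also gives $R(K_i)\cap[m]=\langle i\rangle$.

By Assumption 3, rule (5) gives $i$ the parent set $D(K_i)\cup(\langle i\rangle\setminus\{i\})$. We have $\langle i\rangle\setminus\{i\}\subseteq\mathrm{pa}(\langle i\rangle)$ and $i\notin\mathrm{pa}(\langle i\rangle)$. By Lemma 3.1(c), this parent set equals $\mathrm{pa}(\langle i\rangle)$. ∎

### A.6 Theorem 3.2 (Joint Confounding)

*Proof.* Put $\Gamma_v=\{i:v\in\langle i\rangle^+\}$ and $w_v=-\log(1-p_v)\ge p$. For latent $z$, the set $\Gamma_z$ consists of its children in $\overline{\mathcal G}$. If $u$ is observed and $|\Gamma_u|\ge2$, then $u$ lies in a connected set of size at least two. It then has a latent parent $z$, and $\Gamma_u\subseteq\Gamma_z$. So a set $S$ with $|S|\ge2$ has a common latent parent in $\overline{\mathcal G}$ exactly when $S\subseteq\Gamma_v$ for some $v\in V$.

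Suppose $S$ lies in no $\Gamma_v$, and fix $i\in S$. For each of the at most $k$ nodes $v$ with $i\in\Gamma_v$, pick an element of $S\setminus\Gamma_v$. Together with $i$, these form a subset of size at most $k+1$ that lies in no $\Gamma_v$. It therefore suffices to decide containment for nonempty sets $S'$ of size at most $k+1$.

By (8), $\hat a(B)$ is an average of $\lfloor n/2\rfloor$ independent indicators with mean

$$a(B)=\exp\Big(-\sum_{v:\,\Gamma_v\cap B\ne\emptyset}w_v\Big)\ge\kappa^{|B|}.$$

Inclusion–exclusion gives

$$\sum_{B\subseteq S'}(-1)^{|B|}\log a(B)=\sum_vw_v\sum_{B\subseteq S'\setminus\Gamma_v}(-1)^{|B|}=\sum_{v:\,S'\subseteq\Gamma_v}w_v .$$

This is at least $p$ if $S'$ lies in some $\Gamma_v$, and zero otherwise.

Let $\epsilon=p\,2^{-k-3}$. Chernoff's inequality bounds the probability of $|\hat a(B)/a(B)-1|\ge\epsilon$ by $2\exp(-\lfloor n/2\rfloor a(B)\epsilon^2/3)$. Take a union bound over the at most $(m+1)^{k+1}$ sets with $|B|\le k+1$. With the stated probability, every logarithm has error below $2\epsilon$. Every $\widehat J(S')$ then has error below $2^{k+2}\epsilon=p/2$. ∎

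### A.7 Free Parameters

Both lower bounds rest on one construction. Let the observed variables take values in $\{\pm1\}$ with uniform reference measure, and write $\chi_U=\prod_{u\in U}x_u$. Fix finite label sets $\Lambda_v$, and let $\theta$ collect the mechanisms of all labels.

A set is *reachable* if it arises from $[m]$ by repeatedly deleting a sink or passing to a district. An *index* is a triple $\alpha=(C,U,\varphi)$ such that

- $C$ is nonempty, connected and reachable,
- $C\setminus\mathrm{pa}(C)\subseteq U\subseteq C\cup\mathrm{pa}(C)$, and
- $\varphi$ assigns labels to $C^+$.

Let $\lambda_\alpha=\int Q_C\,\chi_U\,d\mu$, with $Q_C$ evaluated at the labels $\varphi$.

**Lemma A.1 (Free Parameters)**

(a) The vector $\lambda$ determines every $P_\ell$. The formula depends only on the reachable sets $A$, their districts, and the sets $\mathrm{pa}(A)$ and $A^+$.

(b) For suitable finite latent state spaces, $\theta\mapsto\lambda$ is a submersion at some $\theta_0$ with positive mechanisms and $\lambda(\theta_0)=0$.

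*Proof.* For (a), use induction on the size of a reachable set $A$. If $A$ is disconnected, apply (6). Otherwise expand $Q_A$ in the characters $\chi_U$ with $U\subseteq A\cup\mathrm{pa}(A)$. If $U$ contains all sinks of $A$, its coefficient is an entry of $\lambda$. If $U$ misses a sink $u$, its coefficient equals that in $M_uQ_A=Q_{A\setminus\{u\}}$.

For (b), we first show that $U$ determines $C$. Suppose $U$ occurs in indices with both $C$ and $C'$. The topologically last element of $C\cup\mathrm{pa}(C)$ is a sink of $C$, so it is the last element of $U$. The same holds for $C'$. Thus $C$ and $C'$ intersect, and $C\cup C'$ is connected.

Follow a sequence of moves from $[m]$ to $C$. We claim that the current set always contains $C\cup C'$. Passing to a district preserves this, by connectedness. A deleted sink $u$ lies neither in $C$ nor in $\mathrm{pa}(C)$, so $u\notin U$. If $u$ belonged to $C'$, it would be a sink of $C'$ and hence lie in $U$. The claim follows, so $C'\subseteq C$, and by symmetry $C'=C$.

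We now build the mechanisms. Each latent $z$ consists of sufficiently many independent uniform signs and an independent component $Y_z\in\Lambda_z$. This component copies the label $\ell_z$ with probability $1/2$ and is uniform otherwise. Hence

$$\psi_{z,l}=2\cdot\mathbf 1\{Y_z=l\}-1/|\Lambda_z|\quad\text{has mean}\quad\mathbf 1\{\ell_z=l\}.$$

For each index $\alpha=(C,U,\varphi)$, choose a spanning tree of the connected set $C$. For each tree edge $e$, reserve a new sign $\xi_{\alpha,e}$ in a common latent parent of its endpoints. Note that $C\triangle U\subseteq\mathrm{pa}(C)$. Assign each $w\in C\triangle U$, and each latent $z\in C^+$, to one of its children in $C$. For $u\in C$, put

$$r_{\alpha,u}=x_u\,\mathbf 1\{\ell_u=\varphi_u\}\prod_{e\ni u}\xi_{\alpha,e}\prod_{w\text{ assigned to }u}x_w\prod_{z\text{ assigned to }u}\psi_{z,\varphi_z}.$$

Let $\varepsilon_{\alpha,u}=t_\alpha$ for one chosen $u\in C$, and let $\varepsilon_{\alpha,u}=\eta$ for the others, where $\eta>0$ is small and fixed. Define

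$$f_{u,\ell_u}=1+\sum_{\alpha:\,u\in C_\alpha}\varepsilon_{\alpha,u}\,r_{\alpha,u}.$$

Each $r_{\alpha,u}$ is odd in $x_u$, and otherwise involves only the label and parents of $u$. So these are positive mechanisms for small $\eta$ and $t$.

Expand $\prod_{u\in A}f_u$, with each $u$ picking one index or none. If the set of variables that pick $\alpha$ is a nonempty proper subset of $C_\alpha$, some tree edge leaves it. The sign of that edge occurs once, and the term averages to zero. Therefore

$$Q_A=1+\sum_{\alpha=(C,U,\varphi):\ C\subseteq A}\eta^{|C|-1}\,t_\alpha\,\chi_U\,\mathbf 1\{\ell_{C^+}=\varphi\}+O(|t|^2).$$

Since $U$ is nonempty and determines $C$, we get $\lambda_\alpha=\eta^{|C|-1}t_\alpha+O(|t|^2)$. The map $t\mapsto\lambda$ thus has an invertible derivative at zero. We take for $\theta_0$ the mechanisms at $t=0$. ∎

A submersion is a projection in suitable local coordinates. Fubini's theorem therefore gives the following consequence.

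> $(\ast)$ There is a cube around $0$ such that, for any null set of parameters, almost every $\lambda$ in the cube is attained by some $\theta$ outside that set.

### A.8 Theorem 3.3 (Limit of Identifiability)

*Proof.* Closures refer to $\mathcal G^*$. Call $A$ *closed* if $\langle i\rangle\subseteq A$ for all $i\in A$. The set $[m]$ is closed. Districts of a closed set are closed, since closures are connected. Deleting a sink $u$ also preserves closedness, since $u\in\langle i\rangle$ with $i\ne u$ would give $u$ a child in $\langle i\rangle$. So all reachable sets of $\mathcal G^*$ are closed.

Let $A$ be closed. Every $\mathcal G'$-parent of $i\in A$ is a $\mathcal G^*$-parent of a member of $\langle i\rangle\subseteq A$. Hence $\mathrm{pa}(A)$, $A^+$ and the sinks of $A$ are the same in both graphs. Applying this to each $\mathcal G^*$-district of $A$ shows that distinct districts still have disjoint latent parents in $\mathcal G'$. So the districts agree too. By induction on the moves, the two graphs have the same reachable sets, the same indices, and the same formula in Lemma A.1(a).

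Take the state spaces and the point $\theta_0$ of Lemma A.1(b) for $\mathcal G^*$. Every $\mathcal G^*$-parameter is a $\mathcal G'$-parameter with the same $\lambda$. The map for $\mathcal G'$ is thus also a submersion at $\theta_0$, and $(\ast)$ holds for both graphs. Some $\lambda$ is attained in both outside the excluded sets. By Lemma A.1(a), the two models have the same $P_\ell$ for all $\ell$. ∎

### A.9 Theorem 3.4 (Lower Bound)

*Proof.* **Graphs.** Split the observed variables into $\lfloor m/2\rfloor$ pairs, leaving one isolated if $m$ is odd. Give each pair $(a,b)$ its own $k-2$ latent variables, each a parent of both. Include the edge $a\to b$ according to an independent fair coin. Each resulting graph has width at most $k$ and equals its completion.

**Labels.** Let $s=\sqrt{1-p}$. Each node has a default label with probability $s_d$, and $d$ other equally likely labels. For large $d$, we can choose $s_d$ so that $s_d^2+(1-s_d)^2/d=1-p$ and $s_d\to s$. Then all $p_v=p$.

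**Mechanisms.** Given the graph, draw the entries of $\lambda$ independently and uniformly from a small interval around zero. We use one interval for all of the finitely many graphs, small enough for $(\ast)$. By Proposition 2.1, almost every draw is realized by a model in $\mathfrak M(m,k,p)$. The worst-case error is therefore at least the average error under this prior.

The observed density is a product over the pairs and the possible isolated variable. With or without its edge, a pair contributes

$$1+\lambda_ax_a+\lambda_bx_b+\lambda_{ab}x_ax_b .$$

In both cases, $\lambda_a$ is indexed by the labels on $\{a\}^+$, and $\lambda_{ab}$ by those on $\{a,b\}^+$. The coefficient $\lambda_b$ is indexed by the labels on $\{b\}^+$ without the edge, and by those on $\{a,b\}^+$ with it.

**Indistinguishability.** Condition on all labels. Call a pair *unresolved* if $\Pi^*_{\{b\}^+}=\Pi^*_{\{a,b\}^+}$. For such a pair, the values of $\lambda_b$ are independent uniform draws on the blocks of the same partition, whether or not the edge is present. Its data thus have the same law in both cases.

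Different pairs are independent, so the coins of the unresolved pairs remain independent and fair given all data. Let $q$ be the probability that a pair is unresolved. Any estimator succeeds with probability at most

$$\mathbb E\,2^{-\#\text{unresolved}}=(1-q/2)^{\lfloor m/2\rfloor}.$$

A pair is unresolved if both of the following hold.

1. No node in $\{b\}^+$ repeats a non-default label.
2. No context has default labels on all $k-1$ nodes of $\{b\}^+$ and a non-default label at $a$.

Indeed, two contexts that agree on $\{b\}^+$ then both use default labels there, and so both use the default label at $a$. As $d\to\infty$, the first event has probability tending to one, and the second has probability tending to $(1-\rho')^n$. Hence $\liminf_dq\ge(1-\rho')^n$, and the claim follows. ∎

### A.10 Corollary 3.1 (Number of Contexts)

*Proof.* We use $p/2\le1-\sqrt{1-p}\le p$. In Theorem 3.1 this gives $\rho\ge\frac p2(1-p)^{k/2}$. Since $1+y\le2e^{y/2}$, the error is at most $4m^2e^{-\rho n/2}$. The upper bound follows.

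If the worst-case error is at most $\delta$, Theorem 3.4 gives

$$\tfrac12\lfloor m/2\rfloor(1-\rho')^n\le-\log(1-\delta)\le2\delta .$$

As $\lfloor m/2\rfloor\ge m/3$, we get $(1-\rho')^n\le12\delta/m$. Since $\rho'\le1/4$, we have $-\log(1-\rho')\le2\rho'\le2p(1-p)^{(k-1)/2}$. The lower bound follows.

Finally, the stated growth of $k$ means $(1-p)^{k/2}=n^{-\gamma/2+o(1)}$. For $\gamma<2$ we have $\rho n\to\infty$ uniformly over the class, and Theorem 3.1 applies. For $\gamma>2$ we have $\rho'n\to0$, and Theorem 3.4 applies. ∎
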